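\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Critical Capacity for the Whittle Index Policy in Egalitarian Processor Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernoulli arrivals of rate $p$ are routed to slotted egalitarian processor sharing servers with linear holding costs and capacities at least $q$. The cost of the Whittle index policy is shown to be within a factor of the optimum that depends only on $p$ and $q$ if and only if $q$ exceeds an explicit critical value $q^*(p)$. The supremum of $q^*(p)/p$ is $2^{-2/3}$. For $p/2<q<q^*(p)$, the worst case ratio grows as a power of the spread of the holding costs. The exponent is determined, and three servers attain it.
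\end{abstract}

\section{Introduction}

Whittle's index policy \cite{Whittle} is a standard heuristic for routing jobs to parallel queues (see, e.g., \cite{Argon}, \cite{Nino}, \cite{Shone} and the survey \cite{Review}). Borkar and Pattathil \cite{BP} introduced it for egalitarian processor sharing. They assumed that every capacity exceeds twice the arrival rate $p$, found the policy close to optimal in experiments, and asked for a weaker assumption. Ayesta, Gupta and Verloop \cite{AGV} gave a formula for the index, assuming only that the total capacity exceeds $p$, and reported gaps below $3\%$ in their experiments.

We determine how far the assumption can be weakened if the policy is to stay within a constant factor of the optimum. The factor may depend on $p$ and on a lower bound $q$ for the capacities, but not on the number of servers or their costs. Such a factor exists exactly when $q>q^*(p)$, for an explicit $q^*(p)$. It follows that the bound $2p$ can be lowered to $2^{-2/3}p\approx0.63\,p$ for every $p$, and that no smaller multiple of $p$ works for every $p$. For $p/2<q<q^*(p)$ we find the exact exponent with which the worst case ratio grows in the spread of the costs. The bad systems have three servers and load below $2/3$. Removing the most expensive server restores a constant factor.

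Here is a heuristic explanation of the constant. Let $p$ be small and take three servers of capacity $\kappa p$, $1/2<\kappa<1$, with costs $1,1,\Gamma$. The index of a server is computed as if it faced the whole arrival stream, so it grows like $\kappa^{-n}$ in the queue length $n$. The expensive server is therefore used when both cheap queues reach the level where $\kappa^{-n}\approx\Gamma$. The cheap servers pool their capacities, so this has probability about $(2\kappa)^{-2n}$. The resulting cost $(4\kappa^3)^{-n}$ diverges when $\kappa<2^{-2/3}$.

Both ingredients are known for exponential servers. Geometric growth of the index is visible in the formulas of \cite{Nino}, and pooling under shortest queue routing goes back to \cite{Kingman} (see also \cite{Foley}). For other restless bandits, \cite{Guha} gives constant factor approximations, and \cite{Ghosh}, \cite{Guha}, \cite{Weber} give examples in which Whittle's policy fails. We know of no published worst case bound, upper or lower, for the policy of \cite{BP}.

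Section 2 sets up the model and defines $q^*(p)$. Section 3 expresses the index through the absorption time of an auxiliary chain, and Section 4 uses this to estimate its growth. Section 5 proves the upper bounds and Section 6 analyzes the example. They are combined in Section 7, whose Theorem \ref{main} is the main result. Section 8 lists what remains open. One longer proof is left to the Appendix.

\section{The Model}

Arrivals $\{\xi_t\}$ are i.i.d.\ Bernoulli with mean $p\in(0,1)$. There are $I\geq2$ servers. Server $i$ has capacity $q_i\in(0,1)$ and holding cost $C_i>0$; equal capacities are allowed. Starting from the empty state $\theta$, the queue lengths obey
$$X^i_{t+1}=X^i_t-D^i_{t+1}+\nu^i_t\xi_{t+1},\qquad \nu^i_t\in\{0,1\},\quad\sum_i\nu^i_t=1 .$$
Server $i$ is \emph{active} if $\nu^i_t=1$ and \emph{passive} otherwise. Given the history up to time $t$, including $\nu_t$, the variables $\xi_{t+1},D^1_{t+1},\dots,D^I_{t+1}$ are independent and $\xi_{t+1}$ has mean $p$. If $X^i_t=x\geq1$, then $D^i_{t+1}$ is $\Bin(x,q_i/x)$. An empty queue has no departures. The cost of a policy is
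$$\limsup_{T\uparrow\infty}\frac1T\sum_{t<T}\sum_iC_i\E[X^i_t],$$
and $J^*$ is its infimum over all non-anticipative policies.

Consider one server with holding cost $C$ in isolation. Under \emph{threshold} $n\geq0$ it is active exactly when it holds fewer than $n$ jobs. Let $L_n$ be the stationary mean queue length and $b_n$ the stationary probability of being passive. The index is
\begin{equation}\label{index}
W(n)=C\,\frac{L_{n+1}-L_n}{b_n-b_{n+1}} .
\end{equation}
This is the tax on passivity at which thresholds $n$ and $n+1$ cost the same, and it is the fixed point of the scheme in \cite[Section 5]{BP}. By \cite[Proposition 3]{AGV}, up to sign convention, (\ref{index}) is the Whittle index provided that $b_n$ is strictly decreasing and (\ref{index}) is non-decreasing. Both provisos are proved below for all parameters. A \emph{Whittle index policy} is a deterministic stationary policy that always activates a server with the smallest $W_i(X^i_t)$. We write $J^W$ for its cost.

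For $p/2<q<1$ and $\Gamma\geq1$, let
$$\RR(p,q,\Gamma)=\sup J^W/J^* .$$
The supremum is over all $I\geq2$, all capacities in $[q,1)$, all costs with $\max_iC_i\leq\Gamma\min_iC_i$, and all ways of breaking ties. The restriction $q>p/2$ ensures that the total capacity exceeds $p$.

The critical capacity is defined through the function
\begin{equation}\label{psi}
\psi(t)=\frac{\log(1-p+pe^t)}{1-e^{-t}}=\int_0^p\frac{e^t\,dv}{1-v+ve^t},\qquad\psi(0)=p,
\end{equation}
which increases strictly from $0$ to $\infty$. Put $m=\psi'/\psi>0$. For $p/2<q<p$, define $z,s>1$ by $\psi(-\log z)=q$ and $\psi(\log s)=2q$, that is,
\begin{equation}\label{roots}
(1-p+p/z)\,e^{q(z-1)}=1,\qquad(1-p+ps)\,e^{-2q(1-1/s)}=1 .
\end{equation}
Finally, let
$$\gamma=\gamma(p,q)=1-\frac{2\log s}{\log z}.$$

\begin{lemma}\label{critical}
The function $\gamma(p,\cdot)$ is strictly decreasing and has a unique zero $q^*(p)\in(p/2,p)$. Moreover, $q^*(p)<2^{-2/3}p$ for all $p$, and $q^*(p)/p\to2^{-2/3}$ as $p\downarrow0$.
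\end{lemma}

\begin{proof}
As $q$ goes from $p/2$ to $p$, $s$ increases continuously from $1$ and $z$ decreases continuously to $1$. Hence $\gamma$ decreases from $1$ to $-\infty$.

Let $S(w)=e^w/(1+e^w)$. Substituting $v=S(w)$ in (\ref{psi}) gives
$$\psi(t)=\int_{-\infty}^{\log(p/(1-p))}S(w+t)S(-w)\,dw .$$
The integrand is log-concave in $(w,t)$, and marginals of log-concave functions are log-concave \cite{Prekopa}. So $\log\psi$ is concave. It is analytic and not affine, hence strictly concave. At $q=q^*(p)$ we have $z=s^2$, and with $t=\log s$,
$$4q^3=\psi(t)^2\psi(-2t)<\psi(0)^3=p^3 .$$
As $p\downarrow0$, $\psi(t)/p\to e^t$. Thus for fixed $\kappa\in(1/2,1)$ and $q=\kappa p$, we get $z\to1/\kappa$ and $s\to2\kappa$. The limit of $\gamma$ is positive when $4\kappa^3<1$, which proves the last claim.
\end{proof}

From now on, $M$ and $c$ denote positive constants that may change from line to line. They depend only on $p$, $q$ and the auxiliary parameters $\zeta,\sigma,\alpha,a,a'$ introduced below. The \emph{drift} of a function is its conditional expected increment in one step.

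\section{The Poisson equation and its differences}

In this section and the next there is one server, with capacity $r\in(0,1)$. Since $W$ is proportional to $C$, we take $C=1$. Let $Y_x\sim\Bin(x,1-r/x)$ be the number of jobs out of $x$ that remain after service, with $Y_0=0$. Write
$$\Delta f(x)=f(x+1)-f(x),\qquad Pf(x)=\E f(Y_x),\qquad Af=Pf+pP\Delta f .$$
Thus $P$ and $A$ are the passive and active kernels. Under control $\nu$, the drift of $f$ is
\begin{equation}\label{drift}
Af-f-(1-\nu)\,pP\Delta f .
\end{equation}

For $x\geq0$, let $K(x,\cdot)$ be the following mixture:
\begin{itemize}
\item with weight $1-\frac r{x+1}$, the law $\Bin(x,1-\frac r{x+1})$;
\item with weight $\frac r{x+1}$, the law $\Bin(x-1,1-U)$ with $U$ uniform on $[\frac r{x+1},\frac rx]$. For $x=0$, this is replaced by the point mass at an absorbing state $-1$.
\end{itemize}
Put $Kg(x)=\sum_{y\geq0}K(x,y)g(y)$ and $Qg=Kg+pK\Delta g$. The chain with kernel $Q$ first moves according to $K$ and then, unless absorbed, moves up by one with probability $p$.

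We write $\mu\preceq\mu'$ for the likelihood ratio order, meaning that $\mu(y)\mu'(y')\geq\mu(y')\mu'(y)$ for $y<y'$. It is transitive and implies stochastic dominance \cite{Shaked}. Binomial laws increase in this order in both parameters.

\begin{lemma}\label{kernel}
We have $\Delta Pf=K\Delta f$ and $\Delta Af=Q\Delta f$. Also,
\begin{equation}\label{interlace}
K(x,\cdot)\preceq\Bin\Big(x,1-\frac r{x+1}\Big)\preceq K(x+1,\cdot).
\end{equation}
The mean of $K(x,\cdot)$ is $-r$ for $x=0$, and $x-r+\frac{r^2}{2x(x+1)}$ for $x\geq1$.
\end{lemma}

\begin{proof}
Let $B\sim\Bin(x,1-\frac r{x+1})$. Separating one trial gives
$$Pf(x+1)=\E f(B)+\Big(1-\frac r{x+1}\Big)\E\Delta f(B).$$
For $x=0$, $\E f(B)=Pf(0)$. For $x\geq1$, differentiation in the success probability gives
$$\E f(B)-Pf(x)=x\int_{r/(x+1)}^{r/x}\E\Delta f(\Bin(x-1,1-u))\,du .$$
This proves the first identity, and the second follows from it. The relations (\ref{interlace}) hold for each component of the mixtures, and the inequalities that define $\preceq$ are linear in each law. For the mean at $x\geq1$, apply the first identity to $f(y)=y(y-1)/2$, for which $Pf(x)=(x-1)(x-r)^2/(2x)$.
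\end{proof}

The kernel $A$ moves up by at most one, and $A(x,x+1)>0$. So for every $f$, the Poisson equation $Ah-h=f$ has a unique solution with $h(0)=0$. From now on $h$ denotes the solution for $f\equiv1$, and $u=\Delta h$.

\begin{lemma}\label{absorb}
The function $u$ is strictly increasing with $u(0)=1/p$, and $b_n=1/(pPu(n))$ is strictly decreasing. Define $\beta_n$, $H_n$ and $g_n$ by
\begin{gather*}
\beta_n=L_n+W(n)b_n=L_{n+1}+W(n)b_{n+1},\\
AH_n(x)-H_n(x)=\beta_n-x,\qquad H_n(0)=0,\qquad g_n=\Delta H_n .
\end{gather*}
Then
\begin{equation}\label{Wg}
W(n)=pPg_n(n)=pPg_n(n+1).
\end{equation}
For $0\leq y\leq n$, $g_n(y)$ is the mean absorption time from $y$ of the chain $Z^n$ that moves according to $Q$ below $n$ and according to $K$ at $n$.
\end{lemma}

\begin{proof}
The equation for $h$ at $0$ reads $pu(0)=1$, and taking differences gives $Qu=u$. Hence $u(x)$ equals $u(x+1)$ times the probability that the $Q$-chain from $x$ reaches $x+1$ before absorption. This probability lies in $(0,1)$. So $u$ is strictly increasing, and $\Delta Pu=K\Delta u>0$.

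Under threshold $n$ the queue stays in $\{0,\dots,n\}$, and (\ref{drift}) has stationary mean zero. Taking $f=h$ gives $b_n\,pPu(n)=1$. Taking $f=H_n$ under threshold $k$ gives
\begin{equation}\label{phi}
pPg_n(k)=(\beta_n-L_k)/b_k ,
\end{equation}
which implies (\ref{Wg}). Taking differences in the equation for $H_n$ gives $g_n=1+Qg_n$. By (\ref{Wg}), $K\Delta g_n(n)=0$, so $Qg_n(n)=Kg_n(n)$. Thus $g_n$ satisfies on $\{0,\dots,n\}$ the linear equations that characterize the mean absorption times of $Z^n$.
\end{proof}

\section{Structural properties of the index}

\begin{lemma}\label{mono}
$W$ is strictly increasing. For each $n$, $H_n$ is bounded above and $pPg_n(x)\leq W(n)$ for all $x$.
\end{lemma}

The proof is in the Appendix. The next three lemmas estimate the growth of $W$.

\begin{lemma}\label{linear}
$W(0)=p/r$, and $W(n)\geq p(n+1)/2$ for all $n$.
\end{lemma}

\begin{proof}
Clearly $g_0(0)=1/r$. By Lemma \ref{kernel}, the drift of $Z^n$ is at least $-r$, so $g_n(y)\geq(y+1)/r$ for $y\leq n$. Now use (\ref{Wg}) and $\E[Y_n+1]\geq(n+1)/2$.
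\end{proof}

Since $\PP(Y_n=n)\geq(1-1/n)^n$, (\ref{Wg}) also gives
\begin{equation}\label{quarter}
W(n)\geq pg_n(n)/4,\qquad n\geq2 .
\end{equation}
In the rest of this section and in Sections 5 and 6, we fix $q\in(p/2,p)$.

\begin{lemma}\label{growth}
For each $\zeta>z$ there is $M_0=M_0(p,q,\zeta)\geq1$ such that, for all $r\in[q,1)$ and all $N\geq n\geq0$,
$$W(N)\leq M_0\,\zeta^{N-n}\,W(n).$$
\end{lemma}

\begin{proof}
Let $\bar Z^n$ be the chain that moves according to $Q$ and is then truncated at $n$. Let $\bar g_n$ be its mean absorption time. This chain is stochastically monotone by (\ref{interlace}), so $\bar g_n$ is non-decreasing. Therefore $\bar g_n(n)\geq1+K\bar g_n(n)$, and it follows that $g_n\leq\bar g_n$ on $\{0,\dots,n\}$.

For a converse, let $n\geq2$. For the $Q$-chain from $y<n$, let $\tau(y)$ be the mean time to reach $\{-1,n\}$ and $\varrho(y)$ the probability of reaching $-1$ first. Then
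$$g_n(n)=\frac{1+\sum_{0\leq y<n}K(n,y)\tau(y)}{\sum_{0\leq y<n}K(n,y)\varrho(y)},$$
and $\bar g_n(n)$ is given by the same formula with $Q$ in place of $K$. Each component of $K(n,\cdot)$ is $\Bin(k,1-v)$ with $k\geq n-1$ and $v\leq1/n$. For $y\leq n-1$, the ratio of its masses at $y-1$ and $y$ is $\frac y{k-y+1}\cdot\frac v{1-v}\leq1$. Since $Q(n,y)=(1-p)K(n,y)+pK(n,y-1)$, we obtain
$$(1-p)K(n,y)\leq Q(n,y)\leq K(n,y),\qquad 0\leq y<n.$$
So $g_n(n)\geq(1-p)\bar g_n(n)$. With (\ref{Wg}) and (\ref{quarter}), this gives
\begin{equation}\label{sandwich}
\tfrac14p(1-p)\,\bar g_n(n)\leq W(n)\leq p\,\bar g_n(n),\qquad n\geq2 .
\end{equation}

Let $S_y$ be the size of the downward jump under $K(y,\cdot)$. By (\ref{interlace}), it dominates $\Bin(y,q/(y+1))$, which converges to the Poisson law with mean $q$. As $\zeta>z$, we have $(1-p+p/\zeta)e^{q(\zeta-1)}>1$. Hence there are integers $n_0\geq k_0\geq2$ and $\delta>0$, independent of $r$, such that
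$$(1-p+p/\zeta)\,\E\zeta^{S_y\wedge k_0}\geq1+\delta,\qquad y\geq n_0 .$$
For $N\geq n\geq n_0$, put $\bar G=\zeta^{N-n+k_0}$ and $G(y)=\bar G-\zeta^{N-\max(y,\,n-k_0)}$. This function is non-decreasing, and $0\leq G\leq\bar G$. Under $\bar Z^N$:
\begin{itemize}
\item at $y\geq n$, $G$ has drift at most $-\delta\zeta^{N-y}\leq-\delta$, and $\bar g_n(\cdot\wedge n)$ has drift at most $0$;
\item at $0\leq y<n$, $G$ has drift at most $\bar G$, and $\bar g_n(\cdot\wedge n)$ has drift $-1$.
\end{itemize}
So the non-negative function $G/\delta+(1+\bar G/\delta)\,\bar g_n(\cdot\wedge n)$ has drift at most $-1$ until absorption, and it dominates $\bar g_N$. As $\bar g_n(n)\geq1$, we get $\bar g_N(N)\leq M\zeta^{N-n}\bar g_n(n)$. By (\ref{sandwich}), the claim holds for $n\geq n_0$.

From any state, $\bar Z^{n_0}$ is absorbed within two steps with probability at least $(1-p)q\,(q/(n_0+1))^{n_0}$. So $p\leq W(0)\leq W(n_0)\leq M$, and monotonicity of $W$ extends the claim to $n<n_0$.
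\end{proof}

To decide what happens at $q=q^*(p)$, we need polynomial corrections. They arise because departures are binomial rather than Poisson. Define
\begin{equation}\label{exponents}
a_z=\frac{q(z-1)}{2\,m(-\log z)},\qquad a_s=\frac{q(1-1/s)}{m(\log s)} .
\end{equation}
We use the following expansion twice. Suppose that $-y\leq V_y\leq1$, that every exponential moment of $V_y$ is bounded in $y$, and that $V_y\to V$ in law. Then for fixed real $t$ and $a$,
\begin{equation}\label{taylor}
\E\Big[e^{tV_y}\Big(1+\frac{V_y}{y+1}\Big)^{a}\Big]=\E e^{tV_y}+\frac ay\,\E[Ve^{tV}]+o(1/y).
\end{equation}
Indeed, Taylor's formula applies on $\{|V_y|\leq y/2\}$, and the complement contributes an exponentially small amount.

\begin{lemma}\label{lower}
If $r=q$ and $0<a<a_z$, then $W(n)\geq c\,z^n(n+1)^a$ for all $n$.
\end{lemma}

\begin{proof}
Let $w=q(z-1)$. The two components of $K(y,\cdot)$ give
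\begin{align*}
\E z^{S_y}&=\Big(1-\frac q{y+1}\Big)\Big(1+\frac w{y+1}\Big)^y+\frac{qz}{y+1}\,e^w\big(1+O(1/y)\big)\\
&=e^w\Big(1-\frac{w^2}{2y}+O(y^{-2})\Big).
\end{align*}
Take $V_y=\xi-S_y$, with $\xi$ an independent Bernoulli$(p)$ variable. Its limit satisfies $\E e^{tV}=\exp\{(1-e^{-t})(\psi(t)-q)\}$. At $t=-\log z$ this equals $1$ and has derivative $-w\,m(-\log z)$. For $f(y)=z^{-y}(y+1)^{-a}$, (\ref{taylor}) therefore gives
$$\frac{Qf(y)}{f(y)}=1+\frac{a\,w\,m(-\log z)-w^2/2+o(1)}y .$$
Since $a<a_z$, there is $y_0$ such that $Qf(y)\leq f(y)$ for $y>y_0$.

Run $Z^n$ from $n>y_0$ until it enters $\{0,\dots,y_0\}$, which must happen before absorption. Until then, the drift of $f$ is non-positive below $n$, and is at most $Kf(n)\leq Qf(n)/(1-p)\leq f(n)/(1-p)$ at $n$. Optional stopping gives
$$f(y_0)-f(n)\leq g_n(n)f(n)/(1-p).$$
With (\ref{quarter}), this proves the claim for large $n$. Decreasing $c$ covers the other $n$.
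\end{proof}

\section{Upper bounds on the cost}

Consider a system with all $q_i\geq q$. Label the servers so that $W_i(0)=pC_i/q_i$ is non-decreasing in $i$, and put
$$\lambda=W_2(0),\qquad\bar\lambda=W_I(0),\qquad\Lambda(x)=\min_iW_i(x_i).$$
For $\mu>0$, let $n_i(\mu)=\min\{y:W_i(y)\geq\mu\}$. For a horizon $T$, write $\av f=\frac1T\sum_{t<T}\E f(X_t,\nu_t)$.

In the next two lemmas, $b_n,\beta_n,h,u,H_n,g_n,Y_x$ are the unit cost quantities of Section 3 for $r=q_1$. Set
$$n=n_1(\lambda),\qquad k=(n-1)^+,\qquad J_0=C_1\beta_k .$$
Note that $W_1(k)\leq\lambda$ and that $J_0$ depends only on servers 1 and 2.

\begin{lemma}\label{opt}
$J^*\geq J_0$.
\end{lemma}

\begin{proof}
Take any policy with finite cost. By (\ref{drift}) and Lemma \ref{mono}, the drift of $C_1H_k(x_1)$ is at least $J_0-C_1x_1-\lambda(1-\nu^1)$. Since $H_k$ is bounded above,
$$C_1\av{x_1}+\lambda\sum_{i\geq2}\av{\nu^i}\geq J_0-O(1/T).$$
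For $i\geq2$, conservation of jobs gives $p\av{\nu^i}\leq q_i\av{x_i}+\E X^i_T/T$, and $\lambda\leq pC_i/q_i$. Hence $\lambda\av{\nu^i}\leq C_i\av{x_i}+C_i\E X^i_T/(q_iT)$. As the cost is finite, $\sum_i\E X^i_T$ is bounded along some sequence $T\uparrow\infty$. Taking limits along it proves the claim.
\end{proof}

For the rest of the section, the system runs under a Whittle index policy and $T$ is arbitrary. Fix $\zeta>z$ and $1<\sigma<s$, and let $\pi(\mu)=\av{\one{\Lambda\geq\mu}}$. We use three facts.
\begin{enumerate}
\item[(F1)] If $F$ is non-decreasing, the average $\av{\cdot}$ of its drift is non-negative, because it equals $(\E F(X_T)-F(\theta))/T$.
\item[(F2)] If server $i$ is active and $x_i\geq n_i(\mu)$, then $\Lambda\geq\mu$, so $x_j\geq n_j(\mu)$ for all $j$.
\item[(F3)] If $\mu\geq W_i(0)$ and $B\geq1$ is an integer, then $n_i(M_0\zeta^B\mu)\geq n_i(\mu)+B$.
\end{enumerate}
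For (F3), apply Lemma \ref{growth} from the state $(n_i(\mu)-1)^+$. It gives $W_i(n_i(\mu)+B-1)<M_0\zeta^B\mu$.

\begin{lemma}\label{base}
$\lambda\pi(\lambda)+C_1\av{x_1\wedge n}\leq MJ_0$.
\end{lemma}

\begin{proof}
If $n=0$, then $J_0=W_1(0)=\lambda$ and the claim is immediate. Let $n\geq1$. Then server 1 is active whenever $x_1<n$, and $\pi(\lambda)=\av{\one{x_1\geq n}}$.

The function $H_{n-1}(x_1\wedge n)$ is non-decreasing by Lemma \ref{absorb}. Its drift is $\beta_{n-1}-x_1$ for $x_1<n$ and is non-positive otherwise. By (F1), $C_1\av{x_1\one{x_1<n}}\leq J_0$. Next, $C_1n\leq2\lambda/p$ by Lemma \ref{linear}, and
$$\lambda b_n\leq W_1(n)b_n\leq M_0\zeta\,W_1(n-1)b_n\leq M_0\zeta J_0$$
by Lemma \ref{growth}. It therefore suffices to prove that
\begin{equation}\label{goal}
\pi(\lambda)\leq Mb_n .
\end{equation}
Conservation of jobs under threshold $n$ gives $p(1-b_n)\leq q_1$. If $q_1<5p/6$, then $b_n>1/6$ and (\ref{goal}) holds. So assume $q_1\geq5p/6$, and put
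$$\chi=\av{\one{x_1\geq n}\,\PP(Y_{x_1}<n)},\qquad\rho=\av{1-\nu^1}.$$
We apply (F1) to three more functions.

The function $h(x_1\wedge n)$ has drift $1$ for $x_1<n$, and drift at most $-(1-p)u(n-1)\PP(Y_{x_1}<n)$ otherwise. So $(1-p)u(n-1)\chi\leq1$. Since $u$ is increasing and exceeds $1$,
$$1/b_n=pPu(n)=1+h(n)-Ph(n)\leq1+q_1u(n-1)\leq2u(n-1).$$
Hence $\chi\leq Mb_n$. As $\PP(Y_n<n)\geq1-e^{-q}$, we also get $\av{\one{x_1=n}}\leq Mb_n$.

The function $x_2$ gives $q_2\av{\one{x_2>0}}\leq p\rho$, so $\av{\one{x_2>0}}\leq2\rho$. If $x_1>n$ and $x_2=0$, then $W_1(x_1)>\lambda=W_2(x_2)$ and server 1 is passive. Therefore
\begin{equation}\label{three}
\pi(\lambda)\leq Mb_n+3\rho .
\end{equation}

The function $(x_1-n)^+$ has drift $0$ for $x_1<n$, and drift at most $p\nu^1-q_1+\E(n-Y_{x_1})^+$ otherwise. For $x\geq n$ we have $\E(n-Y_x)^+\leq2\PP(Y_x<n)$. To see this, inspect the $x$ jobs in order: once $x-n+1$ departures have been found, the expected number of further departures is at most $q_1<1$. Thus
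$$p\rho\leq(p-q_1)\pi(\lambda)+2\chi\leq p\,\pi(\lambda)/6+Mb_n .$$
Substituting this in (\ref{three}) proves (\ref{goal}).
\end{proof}

The next lemma says that any two servers pool their capacities above a common level of the index. It holds however differently the two indices grow.

\begin{lemma}\label{pair}
There is $M_1=M_1(p,q,\zeta,\sigma)>1$ with the following property. Let $i\neq j$ and $\mu\geq\max(W_i(0),W_j(0))$, and put $v_l=x_l-n_l(M_1\mu)$ for $l=i,j$. Then
$$\av{\sigma^{v_i+v_j}\one{v_i,v_j\geq0}}+\av{\sigma^{v_i}\one{v_i\geq0}}\leq M\av{(\nu^i+\nu^j)\one{\Lambda\geq\mu}} .$$
\end{lemma}

\begin{proof}
Let $\eta=e^{-q(1-1/\sigma)}$ and $\omega=1-p+p\sigma$. Since $\sigma<s$, the number $\delta=1-\omega\eta^2$ is positive. Let $c_0=\delta/(8\omega)$. Choose an integer $\ell\geq1$ such that $\varepsilon=\sigma^{-\ell}$ satisfies $(c_0+3\omega)\varepsilon\leq c_0(1-\eta)/2$. Put $M_1=M_0\zeta^\ell$. By (F3),
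\begin{equation}\label{gap}
n_l(M_1\mu)-\ell\geq n_l(\mu)\geq0,\qquad l=i,j .
\end{equation}
Define
$$f_l=\max(\sigma^{v_l},\varepsilon),\qquad F=f_if_j+c_0(f_i+f_j),$$
and let primes denote values one slot later. Given the current state, $f_i'$ and $f_j'$ are independent, because at most one of them depends on the arrival. Moreover,
\begin{equation}\label{onestep}
\E f_l'\leq\omega^{\nu^l}(\eta f_l+\varepsilon)\leq2\omega f_l .
\end{equation}
For $x_l\geq1$ this follows from $\E\sigma^{-D^l}\leq\eta$. For $x_l=0$ it holds because $v_l\leq-\ell$ by (\ref{gap}).

Suppose first that $\max(v_i,v_j)\geq0$. By symmetry take $f_i\geq f_j$, so that $v_i\geq0$ and $f_i\geq1$. Then (\ref{onestep}) gives
\begin{align*}
\E f_i'f_j'-f_if_j&\leq-\delta f_if_j+3\omega\varepsilon f_i,\\
\E f_j'-f_j&\leq2\omega f_if_j,\\
\E f_i'-f_i&\leq-(1-\eta)f_i+\varepsilon f_i+2\omega f_if_j .
\end{align*}
The last line is immediate if $i$ is passive. If $i$ is active, it holds because $f_j\geq1$ by (F2). By the choice of $c_0$ and $\varepsilon$, the drift of $F$ is at most
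$$-\frac\delta2f_if_j-\frac{c_0(1-\eta)}2\max(f_i,f_j).$$

Suppose next that $v_i,v_j<0$. Then $F'\leq1+2c_0$. Also, $F$ can increase only if some $l\in\{i,j\}$ is active and has $v_l\geq-\ell$. In that case $\Lambda\geq\mu$, by (\ref{gap}) and (F2). So the drift is at most $(1+2c_0)(\nu^i+\nu^j)\one{\Lambda\geq\mu}$. The claim now follows from (F1).
\end{proof}

\begin{theorem}\label{upper}
Let $p/2<q<p$, $0<\alpha<1-\gamma$ and $\alpha\neq1$. There is $M=M(p,q,\alpha)$ such that every system with all $q_i\geq q$ satisfies
$$J^W\leq M\,(\bar\lambda/\lambda)^{(1-\alpha)^+}J_0 .$$
\end{theorem}

\begin{proof}
Choose $\zeta>z$ and $\sigma\in(1,s)$ with $\zeta^\alpha<\sigma^2$. Let $\mu\geq\lambda$ and apply Lemma \ref{pair} to servers 1 and 2. By (F3), $\Lambda\geq M_0\zeta^BM_1\mu$ implies $v_1,v_2\geq B$. Hence
$$\pi(M_0M_1\zeta^B\mu)\leq M\sigma^{-2B}\pi(\mu),$$
where $M$ does not depend on $B$. Fix $B$ so large that $M\sigma^{-2B}\leq(M_0M_1\zeta^B)^{-\alpha}$. Iterating, and using that $\pi$ is non-increasing, we obtain
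\begin{equation}\label{tail}
\pi(t\lambda)\leq Mt^{-\alpha}\pi(\lambda),\qquad t\geq1 .
\end{equation}

Let $N_i=n_i(M_1\bar\lambda)\geq1$ and $w_i(y)=(y\wedge N_i-n_i(\lambda))^+$. Split each queue into three parts:
$$x_i=x_i\wedge n_i(\lambda)+w_i(x_i)+(x_i-N_i)^+ .$$
The first part vanishes for $i\geq2$, and for $i=1$ it is covered by Lemma \ref{base}.

For the second part, consider the function $\sum_{y\leq x_i}w_i(y)$. It falls by at least $w_i(x_i)$ if queue $i$ has a departure and there is no arrival. It rises by at most $\nu^iw_i(x_i+1)$. So (F1) gives
$$(1-p)(1-e^{-q})\av{w_i(x_i)}\leq\av{\nu^iw_i(x_i+1)} .$$
By Lemma \ref{linear}, $C_i(x_i+1)\leq2W_i(x_i)/p$ and $C_iN_i\leq2M_1\bar\lambda/p$. If $\nu^iw_i(x_i+1)>0$, then $W_i(x_i)=\Lambda\geq\lambda$. Summing over $i$,
$$\sum_iC_i\av{w_i(x_i)}\leq M\av{(\Lambda\wedge M_1\bar\lambda)\one{\Lambda\geq\lambda}}
=M\Big(\lambda\pi(\lambda)+\int_\lambda^{M_1\bar\lambda}\pi(\mu)\,d\mu\Big).$$

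For the third part, apply Lemma \ref{pair} with $\mu=\bar\lambda$ to the pairs $(1,2)$, $(2,3),\dots,(I,1)$ and add. Each $\nu^i$ appears twice, and $C_i\leq\bar\lambda/p$. Hence
$$\sum_iC_i\av{(x_i-N_i)^+}\leq M\bar\lambda\,\pi(\bar\lambda).$$

By (\ref{tail}), the last two bounds are at most $M\lambda\pi(\lambda)(\bar\lambda/\lambda)^{(1-\alpha)^+}$. Lemma \ref{base} completes the proof, since no constant depends on $T$.
\end{proof}

\begin{corollary}\label{two}
Suppose all $q_i\geq q>p/2$. A Whittle index policy restricted to the two servers with the smallest $C_i/q_i$ costs at most $M(p,q)\,J^*$, where $J^*$ is the optimum of the full system.
\end{corollary}

\begin{proof}
Lowering $q$ if necessary, assume $q<p$. The two server system has $\bar\lambda=\lambda$ and the same $J_0$ as the full system. Apply Theorem \ref{upper} to the former and Lemma \ref{opt} to the latter.
\end{proof}

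\section{A three server example}

Take three servers of capacity $q\in(p/2,p)$ with costs $1,1,\Gamma$, where $\Gamma\geq1$. Their indices are $W$, $W$ and $\Gamma W$, with $W$ the unit cost index for $r=q$. Since $W$ is strictly increasing, an arrival joins a shortest one of the two cheap queues whenever server 3 is passive. We first construct a submartingale for this motion.

\begin{lemma}\label{sub}
Let $a'>a_s$, $f(y)=s^y(y+1)^{a'/2}$ and
$$F(x_1,x_2)=f(x_1)f(x_2)-s^{\frac32\max(x_1,x_2)} .$$
There is a finite set $\mathcal G$ containing $(0,0)$, depending only on $p,q,a'$, outside which $F$ has non-negative drift whenever a shortest one of the two queues is active.
\end{lemma}

\begin{proof}
By symmetry, let $x_1\leq x_2$ with queue 1 active. Put $w=q(1-1/s)$, $\omega=1-p+ps$ and $\tilde p=ps/\omega$. We have $\E s^{Y_y-y}=(1-w/y)^y$. For $\nu\in\{0,1\}$, (\ref{taylor}) gives
$$\frac{\E f(Y_y+\nu\xi)}{f(y)}=\omega^\nu e^{-w}\Big(1+\frac{a'(\nu\tilde p-q/s)-w^2+o(1)}{2y}\Big).$$
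By (\ref{roots}), $\omega e^{-2w}=1$. Differentiating $\log(1-p+pe^t)=(1-e^{-t})\psi(t)$ at $t=\log s$ gives $\tilde p-2q/s=2w\,m(\log s)$. Multiply the expansions for the two queues and use $1/x_2\leq1/x_1$. As $x_1\to\infty$, uniformly in $x_2\geq x_1$, the drift of $f(x_1)f(x_2)$ is at least
$$\frac{a'w\,m(\log s)-w^2+o(1)}{x_1}\,f(x_1)f(x_2).$$
Since $a'>a_s$, there is $y_0\geq1$ such that this is at least $cf(x_1)f(x_2)/x_1$ for $x_1\geq y_0$. The following cases cover all but finitely many states.
\begin{itemize}
\item $y_0\leq x_1<x_2$. The maximum cannot increase, so both terms of $F$ have non-negative drift.
\item $x_1=x_2=y$ with $y$ large. The drift of $F$ is at least $cs^{2y}/y-s^{3(y+1)/2}\geq0$.
\item $x_1<y_0$ with $x_2$ large. The maximum cannot increase, and it decreases with probability at least $1-e^{-q}$. The drift of $F$ is at least $cs^{3x_2/2}-f(y_0)f(x_2)\geq0$. \qedhere
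\end{itemize}
\end{proof}

\begin{theorem}\label{example}
Let $p/2<q<p$, $0<a<a_z$ and $a'>a_s$. In the three server system, $J^*\leq7/(2q-p)$. For all large $\Gamma$ and every way of breaking ties,
$$J^W\geq c\,\Gamma^\gamma(\log\Gamma)^{a(1-\gamma)-a'} .$$
\end{theorem}

\begin{proof}
Consider a stationary policy whose active queue never has more than $\min(x_1,x_2)$ jobs. Since $\E Y_y^2\leq y^2-2qy+2$, the drift of $\sum_ix_i^2$ is at most
$$-2q\sum_ix_i+p(x_1+x_2)+7\leq-(2q-p)\sum_ix_i+7 .$$
The state $\theta$ can be reached from every state in one step. By Foster's criterion \cite{Meyn}, it is positive recurrent, and the stationary mean of $\sum_ix_i$ is at most $7/(2q-p)$. Applied to shortest queue routing on servers 1 and 2, this gives the bound on $J^*$.

The same estimate applies to a Whittle index policy. So $\sum_ix_i\leq14/(2q-p)$ with stationary probability at least $1/2$. From each such state, the system empties in one step with probability at least $c$. Hence the mean return time to $\theta$ is bounded uniformly in $\Gamma$. By the renewal reward theorem,
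\begin{equation}\label{renewal}
J^W\geq c\,p\,\Gamma\;\PP(\text{server 3 becomes active before the return to }\theta).
\end{equation}

Let $n=\min\{y:W(y)>\Gamma W(0)\}$. Lemmas \ref{lower} and \ref{growth} give
\begin{equation}\label{level}
c\,z^nn^a\leq\Gamma\leq M_0\zeta^n ,
\end{equation}
so $n$ lies between two constant multiples of $\log\Gamma$ for large $\Gamma$. Until server 3 first becomes active, $x_1,x_2\leq n$. Also, server 3 is passive whenever $\min(x_1,x_2)\leq n-2$.

Take $F$ and $\mathcal G$ from Lemma \ref{sub}. Let $F_0=\max(0,\max_{\mathcal G}F)$, and fix $k$ with $F(k,k)\geq F_0+1$. Take $\Gamma$ so large that $n\geq k+2$. Then $2k$ consecutive arrivals without a departure lead from $\theta$ to $(k,k,0)$, and this event has probability at least $c$.

From $(k,k,0)$, run the system until $(x_1,x_2)\in\mathcal G$ or server 3 is active. Up to this almost surely finite time, $F$ is a bounded submartingale with $F\leq f(n)^2$. Optional stopping gives
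$$F_0+1\leq F_0+f(n)^2\;\PP(\text{server 3 becomes active before }\mathcal G\text{ is reached}).$$
As $(0,0)\in\mathcal G$, (\ref{renewal}) yields $J^W\geq c\,\Gamma s^{-2n}n^{-a'}$. Finally, $s^{2n}=(z^n)^{1-\gamma}\leq M(\Gamma n^{-a})^{1-\gamma}$ by (\ref{level}).
\end{proof}

\section{The critical capacity}

At $q=q^*(p)$ the power of $\Gamma$ in Theorem \ref{example} disappears, and the outcome depends on the sign of $a_z-a_s$.

\begin{lemma}\label{sign}
If $q=q^*(p)$, then $a_z>a_s$.
\end{lemma}

\begin{proof}
In (\ref{psi}), let $\phi=e^t/(1-v+ve^t)$ and $y=(1-v)/(1-v+ve^t)$. Then $\partial_t\phi=\phi y$ and $\partial_ty=-y(1-y)$, so
$$\psi'=\int_0^p\phi y\,dv,\qquad\psi''=\int_0^p\phi\,(2y^2-y)\,dv .$$
By the Cauchy--Schwarz inequality, $\psi''/\psi\geq2m^2-m$. Changing the variable from $v$ to $y$ gives
$$\psi''=\int_{y_p}^1(2y-1)\,\frac{ye^t}{1-y+ye^t}\,dy,\qquad y_p=\frac{1-p}{1-p+pe^t}.$$
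The fraction in the integrand is positive and increasing in $y$. Pairing each $y<1/2$ with $1-y$ shows that $\psi''\geq0$. Averaging the two bounds, $\psi''/\psi\geq m^2-m/2$. Since $m'=\psi''/\psi-m^2$, this says that $(\log m)'\geq-1/2$.

Now let $t=\log s$. At the critical capacity $z=s^2$, so (\ref{exponents}) gives
\[
\frac{a_z}{a_s}=\frac{s(s+1)}2\cdot\frac{m(t)}{m(-2t)}\geq\frac{s(s+1)}2\,s^{-3/2}=\frac{s+1}{2\sqrt s}>1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Fix $p\in(0,1)$ and $q\in(p/2,1)$, and let $\Gamma\uparrow\infty$.
\begin{enumerate}
\item If $q>q^*(p)$, then $\RR(p,q,\Gamma)$ stays bounded.
\item If $q=q^*(p)$, then $c(\log\Gamma)^\delta\leq\RR(p,q,\Gamma)\leq\Gamma^{o(1)}$ for some $c,\delta>0$.
\item If $q<q^*(p)$, then $\RR(p,q,\Gamma)=\Gamma^{\gamma(p,q)+o(1)}$, and $0<\gamma(p,q)<1$.
\end{enumerate}
The lower bounds hold for three servers of capacity $q$ with costs $1,1,\Gamma$, however ties are broken.
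\end{theorem}

\begin{proof}
Since $\RR$ is non-increasing in $q$, we may assume $q<p$. We have $J_0\leq J^*$ by Lemma \ref{opt}, and $\bar\lambda/\lambda\leq\Gamma/q$. If $q>q^*(p)$, then $\gamma<0$, and Theorem \ref{upper} with some $\alpha>1$ gives the first claim. Otherwise, letting $\alpha\uparrow1-\gamma$ gives the upper bounds in the other two claims. The lower bounds come from Theorem \ref{example}. At $q=q^*(p)$, Lemma \ref{sign} lets us choose $a_s<a'<a<a_z$, and we take $\delta=a-a'$.
\end{proof}

\begin{corollary}
If $\kappa\geq2^{-2/3}$, then for each $p\in(0,1)$ the ratio $J^W/J^*$ is bounded over all systems with $\min_iq_i\geq\kappa p$. If $\kappa<2^{-2/3}$, it is unbounded over these systems for every sufficiently small $p$.
\end{corollary}

\begin{proof}
By Lemma \ref{critical}, $\kappa p>q^*(p)$ in the first case. In the second case $\kappa p<q^*(p)$ for small $p$, so the class contains the three server systems of capacity $q^*(p)$.
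\end{proof}

\section{Conclusions and Future Work}

We have found exactly which lower bounds on the capacities give the Whittle index policy a constant factor guarantee in this model. For $p/2<q\leq q^*(p)$, the failure comes from using expensive servers too early. By Corollary \ref{two}, the same policy confined to two suitable servers keeps a constant factor. In the example, offering it a third server raises its cost by an unbounded factor.

Several questions remain. Our constants are not explicit, and we have not shown that they are uniform in $p$ when $q/p$ is fixed. At $q=q^*(p)$, the bounds of Theorem \ref{main} show divergence but do not give its rate; the example suggests $(\log\Gamma)^{a_z-a_s+o(1)}$. It would also be interesting to find the critical capacity for convex holding costs and for the limited processor sharing servers of \cite{AGV}.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{mono}:}\\

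Fix $n$ and write $g=g_n$, $d=\Delta g$ and $\tilde g=g+pd$, so that $g=1+K\tilde g$. The mean absorption time $g(0)$ exceeds $1$, and $g(0)=1+(1-r)\tilde g(0)$. Hence $\tilde g(0)>0$. For $0\leq y\leq x$, let
$$K_2(x,y)=\sum_{y'>y}\big(K(x+1,y')-K(x,y')\big),$$
which is non-negative by (\ref{interlace}). Taking differences in $g=1+K\tilde g$ and summing by parts, we get
\begin{equation}\label{second}
d(x)=\sum_{y=0}^xK_2(x,y)\big[(1-p)d(y)+pd(y+1)\big]+r\tilde g(0)\one{x=0}.
\end{equation}
Let $\Sigma_x=\sum_{y=0}^xK_2(x,y)$. We have $\Sigma_0=K(1,1)<1$. For $x\geq1$, $\Sigma_x$ is the difference between the means of $K(x+1,\cdot)$ and $K(x,\cdot)$. By Lemma \ref{kernel},
$$1>\Sigma_x=1-\frac{r^2}{x(x+1)(x+2)}>1-\frac r{x+2}\geq K(x+1,x+1)=K_2(x,x).$$
In particular, for $x\geq1$ there is $y<x$ with $K_2(x,y)>0$.

By (\ref{Wg}), $Kd(n)=0$, and $K(n,y)>0$ for $0\leq y\leq n$. So there is a first $k\leq n$ with $d(k)\leq0$. We claim that $d$ is strictly decreasing from $k$ onwards. Suppose that $d(x)\leq0$ and $d(x)<d(y)$ for all $y<x$, as holds for $x=k$. If $d(x+1)\geq d(x)$, then every bracket in (\ref{second}) is at least $d(x)$, strictly so for $y<x$. For $x=0$, the last term of (\ref{second}) is positive. In either case we get $d(x)>\Sigma_xd(x)\geq d(x)$, a contradiction. So $d(x+1)<d(x)$, and the claim follows by induction.

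Thus $d>0$ below $k$, $d(k)\leq0$, and $d(y)\leq d(k+1)<0$ for $y>k$. It follows that $g(y)\to-\infty$, so $H_n$ is bounded above.

For $0\leq y\leq n$, put $\rho_x(y)=K(x,y)/K(n,y)$. Since $Kd(n)=0$,
$$Kd(x)=\sum_{y=0}^nK(n,y)\big(\rho_x(y)-\rho_x(k)\big)d(y)+\sum_{y>n}K(x,y)d(y).$$
If $x<n$, then $\rho_x$ is non-increasing by (\ref{interlace}) and the second sum vanishes, so $Kd(x)\geq0$. If $x>n$, then $\rho_x$ is non-decreasing and the second sum is negative, so $Kd(x)<0$. As $Kd=\Delta Pg$, (\ref{Wg}) shows that $pPg(x)\leq W(n)$ for all $x$, with strict inequality at $x=n+2$. By (\ref{phi}), the strict inequality reads
$$L_{n+1}+W(n)b_{n+1}=\beta_n<L_{n+2}+W(n)b_{n+2}.$$
This is equivalent to $W(n)<W(n+1)$. \qed

\end{document}
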